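# Cost Analysis of Exact Low-Temperature Sampling from Implicit Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temperature sampling replaces a discrete distribution $p$ by the distribution proportional to $p^\alpha$. We determine how the cost of doing this exactly depends on the inverse temperature $\alpha>1$ when $p$ is available only through independent draws. For every integer $\alpha$ and every $p$, the optimal expected number of draws is of order $\alpha/\Delta$, where $\Delta$ is an explicit gap parameter. The same holds for real $\alpha$ once $\alpha^\alpha$ exceeds the support size. Over $n$ symbols, the minimax cost is of order $\alpha^2n^{1-1/\alpha}+(\lceil\alpha\rceil-\alpha)n$ for every real $\alpha>1$. All constants are absolute, whereas earlier bounds matched only up to factors depending on $\alpha$.

## 1 Introduction

Given a generative model with output distribution $p$, a standard way to trade diversity for reliability is to sample in proportion to $p^\alpha$ for some $\alpha>1$. This is easy when the probabilities can be listed, but many models provide only draws. Generators trained with the energy score are of this kind (Shen and Meinshausen, 2025; Shao et al., 2025). So is the final answer of a reasoning model, whose probability is a sum over all reasoning traces (Arzhantsev et al., 2026). As $\alpha$ grows, the target moves from $p$ to its mode, which is what majority voting tries to find (Wang et al., 2023). One therefore wants to know the cost of sampling over the whole range of $\alpha$.

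Exact simulation from an unknown source is the subject of the theory of Bernoulli factories (Keane and O'Brien, 1994). Mendo (2019) treats fractional powers of the bias of a coin, and Morina et al. (2022) treat rational functions of the probabilities of a finite die. Jayaram et al. (2022) use repeated symbols to sample from powered frequencies in data streams, where the cost is memory. Estimating the normalizing constant $\sum_xp_x^\alpha$ amounts to estimating Rényi entropy, which is studied by Acharya et al. (2017) and Skórski (2026).

Shao et al. (2025) posed the problem of temperature sampling from draws alone. Their exact algorithm needs at least $\|p\|_\alpha^{-\alpha}$ draws on average, which is exponential in $\alpha$. They also gave a cheaper but biased method, which weights each symbol by its number of matching $\alpha$-subsets in a batch. The closest work to ours is the recent preprint *Exact Probability Powering from Samples Alone at the Collision Scale* (arXiv:2612.47133), which we call EPP. For a fixed integer $\alpha=k$, it gives an exact sampler whose cost is at most $C_k$ times the expected waiting time for a $k$-fold repetition, and it shows that no exact sampler beats this collision scale. The optimal cost is thus $1/\|p\|_k$ up to factors depending on $k$. This does not determine the price of lowering the temperature.

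We determine that price. At integer $\alpha$, one sampler is optimal at every $p$ up to an absolute constant. The optimal cost exceeds the collision scale by a factor whose order ranges from $1$ to $\alpha$, according to the mass that the target puts on its mode. We also find the minimax cost for every real $\alpha>1$ up to absolute constants, and the exact leading constant as $\alpha\to\infty$ through the integers. For non-integer $\alpha$ and large supports, our bounds at an individual $p$ can still differ by a factor of order $1/(\lceil\alpha\rceil-\alpha)$.

Section 2 sets up the problem, and Section 3 constructs the sampler. Section 4 states the complexity bounds and the cost decomposition behind them. Section 5 concludes. Section 6 contains the remaining proofs and the zero-temperature limit.

*Notation*: We write $(\ell)_k=\ell(\ell-1)\cdots(\ell-k+1)$ and $\|p\|_b=(\sum_xp_x^b)^{1/b}$. The unit vector at $x$ is $e_x$, and $p_S$ is the restriction of $p$ to $S$, without renormalization. Sums involving negative powers of $p_x$ run over the support of $p$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

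## 2 Sampling setting

Let $\mathcal X$ be a finite or countable set with at least two elements, and let $\alpha>1$. For a distribution $p$ on $\mathcal X$, the target is
$$
\pi(x)=\pi_p(x)=\frac{p_x^\alpha}{\nu^\alpha},\qquad \nu=\|p\|_\alpha .
$$
A *sampler* knows $\alpha$, has its own randomness, and reads i.i.d. draws from $p$. At an almost surely finite stopping time $T$ it returns a symbol $Y$. It is *exact* if $Y\sim\pi_p$ for every distribution $p$ on $\mathcal X$. Its cost at $p$ is $\mathbb E_pT$.

Let $\star$ be a most probable symbol, and define
$$
\nu'=\|p_{\mathcal X\setminus\{\star\}}\|_\alpha,\qquad \Delta=\nu-\min\{p_\star,\nu'\}.
$$
Equivalently, $\Delta=\nu(1-\tau^{1/\alpha})$ with $\tau=\min\{\pi(\star),1-\pi(\star)\}\le1/2$. Bernoulli's inequality and the relation $1-e^{-u}\asymp u/(1+u)$ give
$$
\frac{\nu}{2\alpha}\le\Delta\le\nu,\qquad
\frac\alpha\Delta\asymp\frac\alpha\nu\Big(1+\frac{\alpha}{\log(1/\tau)}\Big).\tag{1}
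$$
For non-integer exponents we also need
$$
m=\lceil\alpha\rceil\ge2,\qquad\gamma=m-\alpha\in[0,1),\qquad\Lambda=\sum_x\frac{\pi(x)}{p_x}.
$$
The sum $\Lambda$ can be infinite when $\alpha<2$. If $p$ is supported on at most $n$ symbols, Hölder's inequality gives
$$
\nu\ge n^{1/\alpha-1},\qquad\sum_x\pi(x)p_x^{-b}\le\big(n^{1/\alpha}/\nu\big)^b\le n^b\quad(0<b<\alpha).\tag{2}
$$

## 3 Corrected collision samplers

The sampler simulates a unit-rate Poisson process and requests one draw at each arrival. Each symbol $x$ then arrives as an independent Poisson process of rate $p_x$. By Wald's identity, the expected number of draws equals the expected time elapsed on this clock.

During a period of length $t$, the counts $N=(N_x)$ are independent Poisson variables with means $\lambda_x=tp_x$. For every $\Phi\ge0$ and every integer $k\ge1$, they satisfy the standard identity
$$
\mathbb E\big[(N_x)_k\,\Phi(N-ke_x)\big]=\lambda_x^k\,\mathbb E\,\Phi(N),\tag{3}
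$$
where the integrand on the left is zero if $N_x<k$.

For integer $\alpha$, the statistic $(N_x)_\alpha$ is therefore unbiased for $\lambda_x^\alpha$. The batch method of Shao et al. (2025) divides it by $\sum_y(N_y)_\alpha$, which creates a bias. By (3), the output probabilities remain proportional to $p_x^\alpha$ if the denominator depends only on the reduced batch $N-\alpha e_x$. We use as denominator an upper bound on the sum that can be computed from the reduced batch.

To cover all real $\alpha$, define
$$
f_0(\ell)=(\ell)_m(\ell-m+1)^{-\gamma}\quad(\ell\ge m),\qquad
f_1(\ell)=\gamma^2(\ell)_{m-1}(\ell-m+2)^{1-\gamma}\quad(\ell\ge m-1).
$$
Both functions are zero at smaller integers. Put $f=f_0+f_1$. Writing $f_0(\ell)=(\ell)_{m-1}(\ell-m+1)^{1-\gamma}$ and using $\gamma^22^{1-\gamma}\le1$, we see that $f_0$ and $f_1$ are nondecreasing and that
$$
f(\ell)\le2\ell^\alpha\quad(\ell\ge0),\qquad(\ell-m+1)^\alpha\le f_0(\ell)\le f(\ell)\le2f_0(\ell)\quad(\ell\ge m).\tag{4}
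$$
For a count vector $M$ with finite sum, let
$$
F(M)=\sum_xf(M_x),\qquad H(M)=F(M)+f\big(\max_xM_x+m\big)>0.
$$

A *round of size* $t$ has three steps.

1. **Batch.** Run the clock for time $t$ and record the counts $N$.
2. **Selection.** Select at most one pair $(x,i)$, where $i\in\{0,1\}$ and $N_x\ge m-i$. The pair $(x,i)$ has probability
$$
\frac{f_i(N_x)}{H\big(N-(m-i)e_x\big)}.
$$
3. **Confirmation.** If $\gamma=0$, return the selected symbol. Otherwise set $j=N_x-(m-i)$ and $s=t/(\gamma(j+1))$, and draw $U$ uniformly from $(0,1)$. Let $V$ be the further time until $x$ next arrives.
   - If $i=0$, wait for time $\min\{V,sU^{1/\gamma}\}$, and return $x$ if $V>sU^{1/\gamma}$.
   - If $i=1$, wait for time $\min\{V,sU^{-1/(1-\gamma)}\}$, and return $x$ if $s<V\le sU^{-1/(1-\gamma)}$.

A round that returns nothing fails. Given $t_0\ge1$, the sampler runs independent rounds of sizes $t_h=t_0(257/256)^h$, $h=0,1,\ldots$, until one succeeds. The confirmation step is a continuous-time relative of the waiting-time factories for fractional powers used by Mendo (2019) and Shao et al. (2025).

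**Proposition 1.** *The selection probabilities sum to at most one. A round of size $t$ returns $x$ with probability $a(t)\pi(x)$, where*
$$
a(t)=c_\gamma(t\nu)^\alpha\,\mathbb E\frac1{H(N)},\qquad c_\gamma=\Gamma(1+\gamma)\gamma^\gamma\ge\frac35,\qquad c_0=1.\tag{5}
$$

*Proof.* If $M=N-(m-i)e_x$, then $F(N)\le F(M)+f(M_x+m)\le H(M)$. The numerators sum to $F(N)$, so the first claim follows.

For $\gamma=0$, the second claim is (3) with $\Phi=1/H$. Let $\gamma>0$ and $p_x>0$, and put $z=sp_x$. The confirmation probabilities for $i=0$ and $i=1$ are
$$
A(z)=\int_0^1\gamma u^{\gamma-1}e^{-zu}\,du,\qquad B(z)=\int_1^\infty zu^{\gamma-1}e^{-zu}\,du .
$$
Hence $A(z)+\gamma B(z)/z=\Gamma(1+\gamma)z^{-\gamma}$. Apply (3) with $k=m$ and with $k=m-1$, and write $z_x=\lambda_x/(\gamma(N_x+1))$. The probability of returning $x$ is
$$
\mathbb E\left[\frac{\lambda_x^m(N_x+1)^{-\gamma}A(z_x)+\gamma^2\lambda_x^{m-1}(N_x+1)^{1-\gamma}B(z_x)}{H(N)}\right].
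$$
The numerator equals
$$
\lambda_x^m(N_x+1)^{-\gamma}\big\{A(z_x)+\gamma B(z_x)/z_x\big\}=c_\gamma\lambda_x^\alpha .
$$
Finally, $\Gamma(1+\gamma)\ge0.88$ and $\gamma^\gamma\ge e^{-1/e}$, so $c_\gamma\ge3/5$. ∎

## 4 Sample complexity and cost analysis

The first theorem concerns an individual distribution. Its lower bound applies even to a sampler designed for that distribution, provided the sampler is exact for all others too.

**Theorem 2.** *Let $\alpha>1$ and let $p$ be any distribution on $\mathcal X$.*

*(a) Every exact sampler satisfies*
$$
\mathbb E_pT\ge c\Big(\frac\alpha\Delta+\gamma\Lambda\Big).
$$

*(b) The sampler of Section 3 with $t_0=1$ is exact. If $\alpha$ is an integer, or if $p$ is supported on at most $\alpha^\alpha$ symbols, it satisfies*
$$
\mathbb E_pT\le C\,\frac\alpha\Delta .
$$

*(c) For every non-integer $\alpha$, the same sampler satisfies*
$$
\mathbb E_pT\le C\Big(\min\Big\{\frac\alpha{\gamma\Delta},\frac{\alpha^2}\nu\Big\}+\Lambda\Big).
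$$

In the worst case over an alphabet, the bounds match at every real exponent.

**Theorem 3.** *If $|\mathcal X|=n\ge2$, then for every real $\alpha>1$,*
$$
\inf_{\text{exact samplers}}\ \sup_p\ \mathbb E_pT\ \asymp\ \alpha^2n^{1-1/\alpha}+(\lceil\alpha\rceil-\alpha)\,n .
$$

Both theorems are proved in Section 6.2. To illustrate them, fix $p$ and let $\alpha\to\infty$ through the integers. If the mode is unique, $\Delta$ tends to the difference between the two largest probabilities, and the cost is linear in $\alpha$. If $j\ge2$ symbols tie for the mode, the cost is of order $\alpha^2/(p_\star\log j)$. For the uniform distribution, $\alpha/\Delta=\alpha n/(n^{1/\alpha}-1)$. At integer $\alpha$ it is therefore cheaper than the worst case by a factor of order $\min\{\alpha,\log n\}$.

To compare with EPP, let $\alpha=k$ be an integer, and let $J_k$ be the number of draws until some symbol has appeared $k$ times. Lemma 12 shows that $\mathbb E_pJ_k\asymp k/\nu$. By (1) and Theorem 2, the optimal cost at $p$ is of order
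$$
\Big(1+\frac{k}{\log(1/\tau)}\Big)\,\mathbb E_pJ_k .
$$
The collision scale can thus be attained within a bounded factor exactly when $\tau$ is exponentially small in $k$. The smallest $C_k$ for which an exact sampler can satisfy $\mathbb E_pT\le C_k\,\mathbb E_pJ_k$ for all $p$ is of order $k$.

The lower bound also extends to multiple outputs and to approximate samplers.

**Proposition 4.** *(a) If a procedure returns $r$ independent samples from $\pi_p$ for every $p$, then $\mathbb E_pT\ge c\,r\alpha/\Delta$ for every $p$.*

*(b) If the output law of a sampler is within total variation distance $\varepsilon\in(0,1/50]$ of $\pi_p$ for every $p$, then for every $p$,*
$$
\mathbb E_pT\ge c\min\Big\{\frac\alpha\Delta,\frac{\nu\log(1/\varepsilon)}{\Delta^2}\Big\}.
$$

At integer $\alpha$, exact samples therefore cannot be produced more cheaply in bulk, beyond a constant factor. The proof of Theorem 3 shows that the term $\alpha^2n^{1-1/\alpha}$ persists when an error of $1/50$ is allowed.

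### 4.1 Cost decomposition

The upper bounds come from treating the batches and the two kinds of confirmation separately. For $i\in\{0,1\}$, let $w_i(t)$ be the expected time that a round of size $t$ spends confirming a pair of the form $(x,i)$. This time is zero if no such pair is selected.

**Lemma 5.** *Suppose $a(t)\ge1/128$ for all $t\ge t_*$, where $t_*<\infty$. Then the sampler stops almost surely and $Y\sim\pi$. If also $w_0(t)\le t$ and $w_1(t)\le\omega\,a(t)$ for all $t\ge t_0$, then*
$$
\mathbb E_pT\le1028\max\{t_0,t_*\}+\omega .
$$

*Proof.* Let $P_h$ be the probability that round $h$ is run. Then $P_h\to0$, so $\sum_hP_ha(t_h)=1$, and Proposition 1 gives $Y\sim\pi$. The cost is
$$
\mathbb E_pT=\underbrace{\sum_hP_ht_h}_{\text{batches}}+\underbrace{\sum_hP_hw_0(t_h)}_{\text{confirmations, }i=0}+\underbrace{\sum_hP_hw_1(t_h)}_{\text{confirmations, }i=1}.
$$
Rounds with $t_h<t_*$ contribute at most $257t_*$ to the first sum. The next round has size at most $(257/256)\max\{t_0,t_*\}$. From then on, the ratio of consecutive terms is at most $(127/128)(257/256)\le255/256$. The first sum is thus at most $514\max\{t_0,t_*\}$. The second sum is at most the first, and the third is at most $\omega$. ∎

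The main step is to show that the corrected denominator loses only a constant factor in the success probability, uniformly in $\alpha$.

**Lemma 6.** *We have $a(t)\ge1/128$ for all sufficiently large $t$. This bound holds in each of the following cases:*

*(i) $t\ge6m/\Delta$, and either $\gamma=0$ or $p$ is supported on at most $\alpha^\alpha$ symbols;*

*(ii) $\gamma>0$ and $t\ge\max\{6m/(\gamma\Delta),\gamma\Lambda\}$;*

*(iii) $t\ge\max\{2m\alpha/\nu,\gamma\Lambda\}$.*

The confirmation times are controlled as follows.

**Lemma 7.** *If $\gamma=0$, then $w_0=w_1=0$. Otherwise $w_0(t)\le t$ and $w_1(t)\le\Lambda\,a(t)$. If moreover $\gamma\le1/2$, $p$ is supported on at most $n$ symbols and $t\ge\gamma n$, then $w_1(t)\le10\gamma n\,a(t)$.*

Lemmas 6 and 7 are proved in Section 6.2.

## 5 Conclusion

We have determined the temperature dependence of exact sampling from a model that provides only draws. At integer exponents, and at all exponents with $\alpha^\alpha$ at least the support size, the optimal cost is of order $\alpha/\Delta$ at every distribution. The minimax cost is determined at every real exponent. Both are attained by collision counts with a denominator computed from the reduced batch.

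In the remaining non-integer cases, the upper and lower bounds of Theorem 2 may differ by a factor of order $1/\gamma$. We have not proved that $\alpha/\Delta+\gamma\Lambda$ is the right order there. We have also made no attempt to optimize the absolute constants.

## 6 Proofs and additional results

### 6.1 Auxiliary results

We use the following consequence of the median bound of Choi (1994). If $X$ is Poisson with mean $\lambda$, then
$$
\mathbb P(X\ge\lambda-\log2)\ge1/2.\tag{6}
$$
For a nonempty set $S\subseteq\mathcal X$, define
$$
\nu_S=\|p_S\|_\alpha,\qquad Q_S=\gamma^2\sum_{x\in S}\lambda_x^{m-1},\qquad R_S=\sum_{x\in S}f(N_x)+f\big(\max_{x\in S}N_x+m\big).
$$
In particular, $R_{\mathcal X}=H(N)$.

**Lemma 8.** *For every integer $r\ge\alpha$,*
$$
\mathbb ER_S\le2(t\nu_S)^\alpha+Q_S+2\big(t\|p_S\|_r+r+m\big)^\alpha.\tag{7}
$$
*If $t\ge\gamma\Lambda$, then*
$$
Q_S\le t^\alpha\big(\gamma\nu_S+(1-\gamma)\nu\big)^\alpha.\tag{8}
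$$
*If $p$ is supported on at most $\alpha^\alpha$ symbols, then*
$$
Q_S\le\max\{\alpha,t\nu_S\}^\alpha.\tag{9}
$$

*Proof.* By (3), Jensen's inequality and $\mathbb E(N_x+1)^{-1}\le1/\lambda_x$,
$$
\mathbb Ef_0(N_x)=\lambda_x^m\,\mathbb E(N_x+1)^{-\gamma}\le\lambda_x^\alpha,\qquad
\mathbb Ef_1(N_x)\le\gamma^2\lambda_x^{m-1}(\lambda_x+1)^{1-\gamma}\le\lambda_x^\alpha+\gamma^2\lambda_x^{m-1}.
$$
Also, $(\max_{x\in S}N_x-r)_+^r\le\sum_{x\in S}(N_x)_r$, and the right side has mean $(t\|p_S\|_r)^r$. Hence the $L^r$ norm of $\max_{x\in S}N_x+m$ is at most $t\|p_S\|_r+r+m$, and so is its $L^\alpha$ norm. Together with (4), this proves (7).

The other two claims are trivial for $\gamma=0$, so let $\gamma>0$. If $t\ge\gamma\Lambda$, then $\sum_x\lambda_x^{\alpha-1}=(t\nu)^\alpha\Lambda/t\le(t\nu)^\alpha/\gamma$. Since $m-1=\gamma\alpha+(1-\gamma)(\alpha-1)$, Hölder's inequality gives
$$
Q_S\le\gamma^2(t\nu_S)^{\alpha\gamma}\big((t\nu)^\alpha/\gamma\big)^{1-\gamma}\le\big(t\nu_S^\gamma\nu^{1-\gamma}\big)^\alpha .
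$$
The inequality of arithmetic and geometric means yields (8). Under the support condition, Hölder's inequality gives $\sum_{x\in S}\lambda_x^{m-1}\le\alpha^{1-\gamma}(t\nu_S)^{m-1}$. The two exponents sum to $\alpha$, which yields (9). ∎

The next lemma is the usual change-of-measure inequality of sequential analysis; see Kaufmann et al. (2016). We include the short proof.

**Lemma 9.** *Let a procedure stop almost surely under both $p$ and $q$, and let it return a value $W$ in a countable set. If $\log(p_x/q_x)$ is bounded on the support of $p$, then*
$$
\mathrm{KL}\big(\mathrm{Law}_p(W)\,\|\,\mathrm{Law}_q(W)\big)\le\mathbb E_pT\cdot\mathrm{KL}(p\|q).
$$

*Proof.* We may assume $\mathbb E_pT<\infty$. Let $L$ be the sum of $\log(p_x/q_x)$ over the $T$ draws. Then $\mathbb P_q(W=w)\ge\mathbb E_p[e^{-L}\mathbf 1\{W=w\}]$. By Jensen's inequality,
$$
\log\frac{\mathbb P_p(W=w)}{\mathbb P_q(W=w)}\le\mathbb E_p[L\mid W=w].
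$$
Average over $w$ and apply Wald's identity. ∎

As in lower bounds for Rényi entropy estimation (Acharya et al., 2017), our alternatives change one coordinate. For $\rho>0$, let $p^{y,\rho}$ be obtained by replacing $p_y$ with $\rho$ and renormalizing. Since $\log u\le u-1$,
$$
\mathrm{KL}(p\|p^{y,\rho})=\log(1+\rho-p_y)+p_y\log\frac{p_y}\rho\le\frac{(\rho-p_y)^2}\rho.\tag{10}
$$
The log-likelihood ratio takes at most two values, so Lemma 9 applies.

**Lemma 10.** *Let $\delta=\Delta/\nu$. There are a distribution $q=p^{y,\rho}$ and a set $S$ such that*
$$
\pi_p(S)\ge\tfrac12,\qquad\pi_q(S)\le e^{-8\alpha\delta},\qquad\mathrm{KL}(p\|q)\le e^{16}\nu\delta^2 .
$$

*Proof.* Renormalization does not affect $\pi_q$. We distinguish three cases, and in each of them $\pi_p(S)\ge1/2$ is immediate.

If $p_\star\le\nu'$, then $p_\star=\nu(1-\delta)$. Take $y=\star$, $\rho=\nu e^{8\delta}$ and $S=\mathcal X\setminus\{\star\}$. Then $\pi_q(S)\le(\nu/\rho)^\alpha$. By convexity, $0\le\rho-p_\star\le e^8\nu\delta$, and (10) gives the claim.

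If $\nu'<p_\star$ and $\delta\le1/2$, then $\nu'=\nu(1-\delta)$. Take $y=\star$, $\rho=\nu'e^{-8\delta}$ and $S=\{\star\}$. Then $\pi_q(S)\le(\rho/\nu')^\alpha$. Moreover, $0\le p_\star-\rho\le9\nu\delta$ and $\rho\ge\nu e^{-4}/2$, so the divergence is at most $162e^4\nu\delta^2$.

If $\nu'<p_\star$ and $\delta>1/2$, take any $y\ne\star$, $\rho=\nu e^8$ and $S=\{\star\}$. Then $\pi_q(S)\le e^{-8\alpha}$, and the divergence is at most $\rho\le4e^8\nu\delta^2$. ∎

**Lemma 11.** *If $p$ is not a point mass, every exact sampler satisfies $\mathbb E_pT\ge\gamma\Lambda$.*

*Proof.* Fix $x$ with $p_x>0$, and let $K$ be the number of occurrences of $x$ among the $T$ draws. Exactness at $p$ and at $p^{x,\theta p_x}$ gives, for every $\theta>0$,
$$
\mathbb E_p\Big[\theta^K\big(1+(\theta-1)p_x\big)^{-T}\,\Big|\,Y=x\Big]=\frac{\theta^\alpha}{1+(\theta^\alpha-1)\pi(x)}.\tag{11}
$$
For $\theta<1$, this implies
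$$
\theta^{m-1}\,\mathbb P_p(K\le m-1\mid Y=x)\le\frac{\theta^\alpha}{1-\pi(x)}.
$$
Since $\alpha>m-1$, letting $\theta\downarrow0$ shows that $K\ge m$ almost surely on $\{Y=x\}$.

For $\theta>1$, (11) and Jensen's inequality now give
$$
\theta^m\exp\big\{-(\theta-1)p_x\,\mathbb E_p[T\mid Y=x]\big\}\le\theta^\alpha .
$$
Taking logarithms and letting $\theta\downarrow1$ yields $\mathbb E_p[T\mid Y=x]\ge\gamma/p_x$. Multiply by $\pi(x)$ and sum. ∎

**Lemma 12.** *If $\alpha=k\ge2$ is an integer, then $\mathbb E_pJ_k\asymp k/\nu$.*

*Proof.* Let $\sigma$ be the time on the Poisson clock of the first $k$-fold repetition, so that $\mathbb E\sigma=\mathbb E_pJ_k$. We have $\mathbb P(\sigma\le t)\le\sum_x\lambda_x^k/k!\le(et\nu/k)^k$. This is at most $1/4$ at $t=k/(2e\nu)$, which gives the lower bound.

Now take $t=ek/\nu$. If $\lambda_x\ge k$, then $\mathbb P(N_x\ge k)\ge1/2$ by (6). Otherwise $\mathbb P(N_x=k)\ge(\lambda_x/(ek))^k=\pi(x)$. In both cases $\mathbb P(N_x\ge k)\ge\pi(x)/2$, so $\mathbb P(\sigma>t)\le e^{-1/2}$. Applying this to consecutive periods of length $t$ gives $\mathbb E\sigma\le7k/\nu$. ∎

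### 6.2 Proofs in Section 4

*Proof of Lemma 6.* By (5) and Jensen's inequality,
$$
a(t)\ge\frac35\cdot\frac{(t\nu)^\alpha}{\mathbb EH(N)}.\tag{12}
$$
In case (iii), (8) gives $Q_{\mathcal X}\le(t\nu)^\alpha$. Then (7) with $r=m$ yields
$$
\mathbb EH(N)\le3(t\nu)^\alpha+2(t\nu+2m)^\alpha\le(3+2e)(t\nu)^\alpha,
$$
and (12) proves the claim. The same argument covers all sufficiently large $t$, even if $\Lambda=\infty$, because $Q_{\mathcal X}\le t^{m-1}$ and $m-1<\alpha$.

Put $D=\Delta$ in case (i) and $D=\gamma\Delta$ in case (ii). Then $t\nu\ge t\Delta\ge tD\ge6m$. We again have $Q_{\mathcal X}\le(t\nu)^\alpha$, by (8) or (9). There are two possibilities.

**The mode has target mass at most $1/2$.** Here $p_\star=\nu-\Delta$, so
$$
\|p\|_{2m}\le\|p\|_{2\alpha}\le\sqrt{p_\star\nu}\le\nu-\Delta/2 .
$$
Thus $t\|p\|_{2m}+3m\le t\nu$. By (7) with $r=2m$, we get $\mathbb EH(N)\le5(t\nu)^\alpha$, and (12) gives $a(t)\ge3/25$.

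**The mode has target mass above $1/2$.** Here $\mathbb EH(N)$ can be dominated by rare large values of $N_\star$, so we condition on $N_\star$. Let $S=\mathcal X\setminus\{\star\}$, and note that $\nu_S=\nu-\Delta$. By (8) or (9), or trivially if $\gamma=0$, we have $Q_S\le(t(\nu-D)+2m)^\alpha$. Hence (7) with $r=m$ gives
$$
\mathbb ER_S\le5\big(t(\nu-D)+2m\big)^\alpha\le5(t\nu-4m)^\alpha .
$$
Moreover, $\lambda_\star\ge2^{-1/\alpha}t\nu\ge3m$. The event $E=\{N_\star\ge\lambda_\star-1\}$ has probability at least $1/2$ by (6). On $E$,
$$
N_\star-m+1\ge\lambda_\star-m\ge\max\big\{\tfrac23\lambda_\star,\ 2^{-1/\alpha}(t\nu-2m)\big\}.\tag{13}
$$
By (4), it follows that $f_0(N_\star)\ge(t\nu-2m)^\alpha/2\ge\mathbb ER_S/10$ on $E$. On the same event,
$$
H(N-me_\star)\le2f(N_\star)+R_S\le4f_0(N_\star)+R_S .
$$
The variable $R_S$ is independent of $N_\star$. Given any value of $N_\star$ in $E$, Jensen's inequality therefore shows that $(\star,0)$ is selected with probability at least
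$$
\frac{f_0(N_\star)}{4f_0(N_\star)+\mathbb ER_S}\ge\frac1{14}.
$$
If $\gamma>0$, this pair is confirmed with probability $A(z)$, where $z=\lambda_\star/(\gamma(N_\star-m+1))$. Since $\mathbb EU^{1/\gamma}\le\gamma$, Jensen's inequality and (13) give $A(z)\ge e^{-\gamma z}\ge e^{-3/2}$. In all cases, $a(t)\ge e^{-3/2}/28>1/128$. ∎

*Proof of Lemma 7.* The case $\gamma=0$ is immediate, so let $\gamma>0$. A confirmation with $i=0$ lasts at most $s\,\mathbb EU^{1/\gamma}\le\gamma s\le t$ on average.

With $z=sp_x$, the mean duration of a confirmation with $i=1$ is
$$
s\int_0^\infty e^{-zu}\min\{1,u^{\gamma-1}\}\,du=sz^{-\gamma}I(z),\qquad I(z)=\int_0^\infty e^{-v}\max\{v,z\}^{\gamma-1}\,dv .
$$
Apply (3) with $k=m-1$, and put $z_x=\lambda_x/(\gamma(N_x+1))$ as before. The powers of $N_x+1$ outside $I$ cancel, leaving
$$
w_1(t)=t\gamma^{1+\gamma}\sum_x\lambda_x^{\alpha-1}\,\mathbb E\frac{I(z_x)}{H(N)}.\tag{14}
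$$
Since $I(z)\le\Gamma(\gamma)$, comparison with (5) gives $w_1(t)\le\Lambda a(t)$.

Now assume the additional conditions. As $\gamma\le1/2$, we have $\max\{v,z\}^{\gamma-1}\le z^{-1/4}v^{\gamma-3/4}$. Hence $I(z)\le\Gamma(\gamma+1/4)z^{-1/4}\le4z^{-1/4}$.

With the other counts fixed, $z_x^{-1/4}$ is nondecreasing in $N_x$ and $1/H(N)$ is nonincreasing. Their covariance is therefore nonpositive. Together with Jensen's inequality and $t\ge\gamma n$, this gives
$$
\mathbb E\frac{z_x^{-1/4}}{H(N)}\le\Big(\frac{\gamma(\lambda_x+1)}{\lambda_x}\Big)^{1/4}\mathbb E\frac1{H(N)}\le\big(1+(np_x)^{-1/4}\big)\,\mathbb E\frac1{H(N)} .
$$
Since $\alpha\ge3/2$, we may apply (2) with $b=1$ and $b=5/4$. Substituting into (14) yields
$$
w_1(t)\le\frac{4\gamma\,a(t)}{\Gamma(1+\gamma)}\sum_x\pi(x)\big(p_x^{-1}+n^{-1/4}p_x^{-5/4}\big)\le10\gamma n\,a(t).\qquad∎
$$

*Proof of Proposition 4.* Take $q$ and $S$ from Lemma 10, and recall from (1) that $\alpha\delta\ge1/2$. If two laws give a set the probabilities $u$ and $v$, their divergence is at least $u\log(1/v)-\log2$.

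For (a), this gives $\mathrm{KL}(\pi_p\|\pi_q)\ge4\alpha\delta-\log2\ge2\alpha\delta$. The divergence between the laws of the $r$ outputs is $r$ times as large. By Lemma 9,
$$
\mathbb E_pT\ge\frac{2r\alpha\delta}{e^{16}\nu\delta^2}=2e^{-16}\,\frac{r\alpha}\Delta .
$$

For (b), put $b=\min\{8\alpha\delta,\log(1/\varepsilon)\}\ge3.9$. Then $\mathbb P_p(Y\in S)\ge0.48$ and $\mathbb P_q(Y\in S)\le2e^{-b}$. The output laws have divergence at least $0.48(b-\log2)-\log2\ge b/5$. Lemma 9 gives $\mathbb E_pT\ge b/(5e^{16}\nu\delta^2)$, which is the claim. ∎

*Proof of Theorem 2.* Part (a) follows from Proposition 4(a) with $r=1$ and Lemma 11. For a point mass, Lemma 11 is not needed, since $\gamma\Lambda\le1\le\alpha/\Delta$.

Exactness, for any $t_0$, follows from Lemma 5 and the first assertion of Lemma 6. For the bound in (b), apply Lemma 5 with $t_*=6m/\Delta\le12\alpha/\Delta$. By Lemma 7, we may take $\omega=0$ if $\gamma=0$, and $\omega=\Lambda$ otherwise. Under the support condition, (2) gives $\Lambda\le\alpha/\nu\le\alpha/\Delta$.

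For (c), take $\omega=\Lambda$ and let $t_*$ be the smaller of the thresholds in Lemma 6(ii) and (iii). If $\Lambda=\infty$, there is nothing to prove. ∎

*Proof of Theorem 3.* For the upper bound, run the sampler with $t_0=\max\{1,\gamma n\}$. By (2) and Lemma 6(iii), we may take
$$
t_*=\max\{4\alpha^2n^{1-1/\alpha},\gamma n\}.
$$
Lemma 7 permits $\omega=10\gamma n$ when $\gamma\le1/2$. It also does so when $\gamma>1/2$, since then $\Lambda\le n\le2\gamma n$. Lemma 5 gives the upper bound.

For the lower bound, the uniform distribution has $\Lambda=n$, so it costs at least $\gamma n$ by Lemma 11. Next, let $p$ be proportional to $\big((n-1)^{1/\alpha},1,\ldots,1\big)$. Then $\tau=1/2$ and
$$
\Delta=\nu(1-2^{-1/\alpha})\le\frac\nu\alpha,\qquad\nu\le2(n-1)^{1/\alpha-1}\le4n^{1/\alpha-1}.
$$
Both $\alpha/\Delta$ and $\nu/\Delta^2$ are thus at least $\alpha^2n^{1-1/\alpha}/4$. Theorem 2(a) completes the proof. Proposition 4(b) gives this last term for approximate samplers as well. ∎

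### 6.3 Performance in the zero-temperature limit

When the mode is unique, the leading constant can be identified.

**Theorem 13.** *There are exact samplers for $\alpha=k=2,3,\ldots$ with the following property. For every $p$ whose two largest probabilities satisfy $p_{(1)}>p_{(2)}>0$,*
$$
\lim_{k\to\infty}\frac{\mathbb E_pT}k=\frac1{p_{(1)}-p_{(2)}}.
$$
*No sequence of exact samplers has a smaller limit inferior at any such $p$.*

*Proof.* Write $G=p_{(1)}-p_{(2)}$. Asymptotic notation in this proof is for fixed $p$.

For the lower bound, let $q$ be obtained from $p$ by exchanging these two probabilities. Let $\pi_{(1)}$ and $\pi_{(2)}$ be the corresponding masses under $\pi_p$. Then
$$
\mathrm{KL}(p\|q)=G\log\frac{p_{(1)}}{p_{(2)}},\qquad\mathrm{KL}(\pi_p\|\pi_q)=k\big(\pi_{(1)}-\pi_{(2)}\big)\log\frac{p_{(1)}}{p_{(2)}}.
$$
Lemma 9 gives $\mathbb E_pT\ge k(\pi_{(1)}-\pi_{(2)})/G$. Since $\pi_{(1)}\to1$, the lower bound follows.

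For the upper bound, take $\lceil\sqrt k\rceil$ pilot draws, and let $\widehat G$ be the difference between the two largest empirical frequencies. Run one round of size
$$
t=\min\big\{k^2,\ (1+k^{-1/8})\,k/\widehat G\big\}.
$$
If it fails, run the sampler of Theorem 2. The procedure is exact, by Proposition 1 applied conditionally on the pilot draws.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function based on $\ell$ draws has uniform error above $u$ with probability at most $2e^{-2\ell u^2}$. Hence $|\widehat G-G|\le4k^{-1/5}$, except on an event of probability at most $2e^{-2k^{1/10}}$. Outside that event, for large $k$,
$$
k+k^{7/8}/2\le tG\le k+2k^{7/8}.\tag{15}
$$

We claim that $a(t)\to1$ uniformly over (15). Since $\sum_x\operatorname{Var}(N_x)=t=O(k)$, with probability $1-o(1)$ we have $\sum_xN_x\le2t$ and $|N_x-\lambda_x|\le k^{3/4}$ for all $x$. For large $k$, (15) then gives $N_\star-k\ge N_x$ for every $x\ne\star$. It follows that
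$$
H(N-ke_\star)=(N_\star)_k+F(N-ke_\star).
$$
At most $2t/k=O(1)$ symbols contribute to the last term. Each contributes at most
$$
(N_\star-k)_k\le\Big(1-\frac k{2t}\Big)^k(N_\star)_k=o\big((N_\star)_k\big).
$$
So $\star$ is returned with probability $1-o(1)$, which proves the claim.

The pilot and the first round thus cost $(1+o(1))k/G$ on average. The fallback is used with probability $o(1)$. It costs $O(k)$ by Theorem 2(b), because $\Delta\to G$. ∎

## References

Acharya, J., Orlitsky, A., Suresh, A. T., and Tyagi, H. (2017). Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 63(1):38–56.

Arzhantsev, A., Sakhi, O., and Chopin, N. (2026). Self-consistency via marginal sharpening. arXiv:2605.28142.

Choi, K. P. (1994). On the medians of gamma distributions and an equation of Ramanujan. *Proceedings of the American Mathematical Society*, 121(1):245–251.

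[EPP] Exact probability powering from samples alone at the collision scale. arXiv:2612.47133.

Jayaram, R., Woodruff, D. P., and Zhou, S. (2022). Truly perfect samplers for data streams and sliding windows. In *Symposium on Principles of Database Systems*. arXiv:2108.12017.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2):213–219.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283.

Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications*, 129(11):4366–4384.

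Morina, G., Łatuszyński, K., Nayar, P., and Wendland, A. (2022). From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. *Annals of Applied Probability*, 32(1):327–359.

Shao, C., Li, D., Meng, F., and Zhou, J. (2025). Continuous autoregressive language models. arXiv:2510.27688.

Shen, X. and Meinshausen, N. (2025). Engression: extrapolation through the lens of distributional regression. *Journal of the Royal Statistical Society Series B*, 87(3):653–677.

Skórski, M. (2026). Birthday estimators are uniformly optimal for Rényi entropy. arXiv:2610.28581.

Wang, X., Wei, J., Schuurmans, D., Le, Q., Chi, E., Narang, S., Chowdhery, A., and Zhou, D. (2023). Self-consistency improves chain of thought reasoning in language models. In *International Conference on Learning Representations*.
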